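# Optimal Switching with Profitable Loops and a Capped Number of Subsidies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon optimal switching with $m$ modes and signed costs in a Brownian filtration, when at most $K$ switches may be subsidised and loops of modes may be profitable. We assume that the costs have fixed signs or that a subsidy can be waived; a cap on all switches is also covered. Let $V_K$ be the value and $p=\mathrm{lcm}(1,\dots,m)$. For continuous square integrable costs we prove that $V_{K+p}-V_K\to pU_0$, where $U$ is the Snell envelope of the best loop profit per subsidy. For square integrable semimartingale costs we prove that $V_K-KU_0$ converges along each residue class modulo $p$, and we identify the limits. This is a stochastic version of the cyclicity theorem of max-plus algebra. The period $p$ is optimal, and the convergence can fail for Hölder costs. When costs change sign and subsidies cannot be waived, $V_K/K$ still converges, but the second term can be of order $K/\log K$ even for analytic costs.

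**Keywords.** Optimal switching, Signed switching costs, Snell envelope, Stopping times, Cycle ratio, Cyclicity theorem.

## 1 Introduction

This paper deals with optimal switching when a loop of modes may be profitable, so that only a cap on the number of subsidised switches keeps the value finite.

Consider a power plant with $m$ modes of production. It earns $\psi_i(t)\,dt$ in mode $i$ and pays $g_{ij}(t)$ to pass from $i$ to $j$. Some transitions attract a grant, which makes $g_{ij}$ negative. Prices move after the grants have been fixed, so a round trip through several modes may at times bring in money. The regulator protects herself by paying at most $K$ grants. For large $K$, two questions arise:

(i) What is one more grant worth to the plant?

(ii) What remains of the value $V_K$ once the grants have been accounted for at that price?

Switching with non-negative costs has been studied through Snell envelopes and variational inequalities; see for example [4, 7, 12]. El Asri and Fakhouri [8] allow negative costs, with two safeguards. Their assumption (H3)(ii) gives every loop a positive cost. Their assumption (H4), which we read as a constraint on strategies, bounds the number of negative-cost switches by $K$. It yields a bound on the value which is affine in $K$, with slope $E[\max_{i\ne j}\sup_t(-g_{ij}(t))]$. Lundström, Nyström and Olofsson [14] and Martyr [15] treat signed costs without a cap, under structural conditions. All these works exclude profitable loops.

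Here we keep the cap and remove the condition on loops. To our knowledge this case has not been studied. Let $\lambda_t\ge0$ be the largest profit per subsidy offered by a loop at time $t$, and set
$$U_0=\sup_\tau E[\lambda_\tau],\qquad p=\mathrm{lcm}(1,\dots,m).$$
Suppose that the costs have fixed signs, or that a grant may be waived, or that every switch counts towards the cap. The last case is the approximating scheme of [4, 7, 8]. For square integrable data we prove the following.

- For continuous costs, $V_{K+p}-V_K\to pU_0$ (Theorem 3.1). A grant is thus priced as an American option on the best loop.
- For semimartingale costs,
$$V_K=KU_0+W_{K\bmod p}+o(1),\tag{1.1}$$
where $W_r$ is the value of a switching problem in which the plant has to visit a best loop (Theorem 4.1).
- The least period can equal $p$. For costs which are Hölder continuous of every order less than one, $V_K-KU_0$ can be bounded and yet converge along no arithmetic progression (Propositions 5.1 and 5.2).

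If the costs change sign and no waiver is allowed, the limit of $V_K/K$ is still $U_0$. However, (1.1) then fails in an example with analytic costs (Propositions 5.3 and 5.4).

For constant costs, no running profit and all switches counted, (1.1) follows from the max-plus cyclicity theorem [3, 5]. Our formula for $W_r$ is modelled on the description of the periodic regime by walks through critical nodes [3, 18]. Schweitzer and Federgruen [17] proved asymptotic periodicity for finite Markov decision problems. Akian and Gaubert [1] proved it for convex, monotone, additively homogeneous maps of $\mathbb R^m$ having an eigenvector, and infinite max-plus matrices are treated in [2].

These results do not apply here: our dynamic programming operator acts on processes, and the best loops appear and disappear at random times. The conclusions differ as well. In [1] the period is the order of a permutation of $m$ letters, hence at most $e^{(1+o(1))\sqrt{m\log m}}$, whereas $p=e^{(1+o(1))m}$. We borrow two devices: the removal of cycles from long walks (see [13]) and the dual martingale of optimal stopping (see [16]).

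Section 2 contains the model. Section 3 answers question (i) and Section 4 answers question (ii). Section 5 examines the sharpness of the results.

## 2 The problem and the assumptions

### 2.1 Setting

Let $(\mathcal F_t)_{t\le T}$ be the completed filtration of a Brownian motion $B$. Let $\mathcal I$ be a set of $m\ge2$ modes, and fix an initial mode. Set $g_{ii}=0$. We describe the possible moves by a graph on $\mathcal I$ with two kinds of edges.

- Every pair $(i,j)$ carries a *counted* edge $e$, with cost $g_e=g_{ij}$ and count $c(e)=1$. For $i=j$ this edge *discards* one unit of the budget.
- The pairs in a given set also carry an *uncounted* edge $e$, with a cost $g_e\ge0$ and count $c(e)=0$. Each pair $(i,i)$ carries such an edge, of cost $0$, called *idle*.

This covers the three cases of the introduction.

**(a) Fixed signs.** Each $g_{ij}$ is either negative on $[0,T)$ or non-negative. Pairs of the second kind have an uncounted edge of cost $g_{ij}$.

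**(b) Waiver.** The signs are arbitrary, and every pair has an uncounted edge of cost $\max(g_{ij},0)$.

**(c) All switches counted.** The only uncounted edges are idle.

A *walk* $w$ is a finite sequence of consecutive edges. Its count $c(w)$ and its cost $g(w,t)$ are the sums over its edges. We write $e^+$ for the mode where $e$ ends. A *cycle* is a closed walk without repeated modes, taken up to rotation, and it is called counted if its count is positive. The count of a counted cycle divides $p$. The edges of any walk can be split into cycles and a simple path with the same endpoints.

A strategy $\alpha=(\tau_k,e_k)_{1\le k\le n}$ consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_n\le T$ and $\mathcal F_{\tau_k}$-measurable edges $e_k$ which form a walk from the initial mode. The integer $n$ is arbitrary, and idle moves allow the effective number of moves to be random. If $u_t$ is the mode at time $t$, put
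$$J(\alpha)=E\Big[\int_0^T\psi_{u_t}(t)\,dt-\sum_k g_{e_k}(\tau_k)\Big],\qquad c(\alpha)=\sum_k c(e_k),$$
$$V_K=\sup\{J(\alpha):c(\alpha)\le K\ \text{a.s.}\}.$$
Unused units can be discarded at $T$, so we may require $c(\alpha)=K$. A *stopping index* is a stopping time of the discrete filtration $(\mathcal F_{\tau_k})_k$.

**Remark 2.1.** Allowing infinite sequences with $\tau_k\uparrow T$ does not change $V_K$. This follows by truncation, since at most $K$ costs are negative. We allow moves at time $T$. They are useless when $g_{ij}(T)\ge0$, as in [8], and in case (c) the value $V_n$ is then the $n$-th approximation $Y_0^{i,n}$ of [8, Section 3.2].

### 2.2 Assumptions

**[A1]** The $\psi_i$ are progressively measurable, and $\Psi:=\int_0^T\max_i|\psi_i(t)|\,dt\in L^2$.

**[A2]** The $g_e$ are continuous and adapted, and $G:=\max_e\sup_t|g_e(t)|\in L^2$.

These two assumptions hold in Sections 3 and 4. In Section 4 we add the following one.

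**[A3]** Each $g_e$ is the sum of a square integrable martingale and a continuous adapted process $D_e$ whose total variation is in $L^2$.

Suppose that $g_{ij}$ is a $C^{1,2}$ function of $(t,X_t)$, of polynomial growth together with its derivatives, where $X$ is a diffusion with Lipschitz coefficients of linear growth. Then [A3] holds in cases (a)–(c), by the formulas of Itô and Tanaka.

We use three classical facts; see [6, Appendix I], [9] and [11, Lemma 3.3 and Appendix]. Call a process *dominated* if its absolute value is bounded by a random variable in $L^2$.

**(S1)** A dominated optional process $\eta$ has a Snell envelope. This is a dominated optional strong supermartingale $Z\ge\eta$ such that $Z_\theta=\operatorname{ess\,sup}_{\tau\ge\theta}E[\eta_\tau|\mathcal F_\theta]$ for every stopping time $\theta$.

**(S2)** (Mertens decomposition.) A dominated optional strong supermartingale equals $N-A$, where $N$ is a square integrable martingale and $A$ is non-decreasing with $A_0=0$. In our filtration $N$ is continuous, while $A$ may have left and right jumps.

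**(S3)** For the Snell envelope $Z$ of a continuous process $\eta$, the process $A$ is continuous and increases only on $\{Z=\eta\}$.

## 3 The price of a subsidy

### 3.1 The taxed costs

Define
$$\lambda_t=\max\Big\{-\frac{g(C,t)}{c(C)}:\ C\text{ a counted cycle}\Big\}.\tag{3.1}$$
This process is continuous. We have $\lambda\ge0$ because a discard is a counted cycle, and $\lambda\le G$ because uncounted costs are non-negative.

Let $U=M-A$ be the Snell envelope of $\lambda$, decomposed as in (S2), and let $\bar\tau=\inf\{t:A_t>0\}\wedge T$. By (S3),
$$M_0=U_0,\qquad M\ge\lambda,\qquad M_{\bar\tau}=\lambda_{\bar\tau},\qquad M_t>\lambda_t\ \text{ for }t>\bar\tau .\tag{3.2}$$

We charge the price $M_t$ for each unit of the budget, and define the *taxed costs*
$$h_e=g_e+c(e)M .$$
They satisfy $-G\le h_e\le H:=G+\sup_tM_t$, and $h(w,t)\ge0$ for every closed walk $w$.

Let $\tilde J$ be the payoff $J$ with $h$ in place of $g$. If $c(\alpha)=K$, then
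$$E\sum_kc(e_k)M_{\tau_k}=E\sum_kc(e_k)M_T=KU_0.$$
Therefore
$$a_K:=V_K-KU_0=\sup\{\tilde J(\alpha):c(\alpha)=K\}.\tag{3.3}$$

Next, put
$$\kappa_i(t)=\min\Big\{\frac{h(C,t)}{c(C)}:\ C\text{ a counted cycle through }i\Big\}.$$
Then $\kappa_i$ is continuous, $0\le\kappa_i\le M$ and $\min_i\kappa_i=M-\lambda$. We call the mode $i$ *critical* at $t$ if $\kappa_i(t)=0$. By (3.2), some mode is critical at $\bar\tau$ and none is critical afterwards.

Two operations will be used repeatedly.

*Padding.* In mode $i$ at time $t$, one can insert a closed walk of count $p$ at taxed cost $p\kappa_i(t)$, by repeating a minimising cycle.

*Burning.* At time $\bar\tau$, from any mode, one can spend any positive number of units at taxed cost at most $mH$. Indeed, take a counted edge to a critical mode, turn around a counted cycle of zero taxed cost, and discard the remaining units, of which there are fewer than $m$.

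Burning the whole budget gives
$$a_K\ge-E[\Psi+mH].\tag{3.4}$$

### 3.2 Convergence of the increments

We begin with two lemmas on walks.

**Lemma 3.1.** *There is an integer $\Lambda$, depending only on $m$, with the following property. To each walk $w$ with at least $\Lambda$ edges one can assign a shorter walk $w^\flat$ with the same endpoints, such that*
$$c(w)-c(w^\flat)\in\{0,p\},\qquad h(w^\flat,t)\le h(w,t)\quad\text{for all }t .$$

*Proof.* Split the edges of $w$ into a simple path and cycles. If $w$ is long enough, some cycle $C$ occurs more than $p$ times. Remove one copy of $C$ if $c(C)=0$, and $p/c(C)$ copies otherwise. Every edge of $w$ is still present, and the difference between the in-degree and the out-degree of each mode is unchanged. By Euler's theorem, the remaining edges can be ordered into a walk with the same endpoints. Finally, $h(C,t)\ge0$. ∎

Let $\omega$ be the largest of the moduli of continuity of the processes $h_e$ and $\int_0^\cdot\max_i|\psi_i|\,dt$. Then $\omega(T)\in L^2$ and $E\omega(\delta)\to0$ as $\delta\to0$. Hence
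$$\epsilon_K:=m\inf_{q\in\mathbb N,\ q\ge1}\Big(E\omega(T/q)+\frac{q\,EG}{K}\Big)\longrightarrow0\qquad(K\to\infty).$$

**Lemma 3.2.** *If consecutive moves $(\tau_k,e_k)$ have total count $K\ge1$, then*
$$E\sum_kc(e_k)\,\kappa_{e_k^+}(\tau_k)\le E\sum_kh_{e_k}(\tau_k)+K\epsilon_K .\tag{3.5}$$

*Proof.* Cut $[0,T]$ into $q$ intervals of equal length. Split the walk executed in each interval into a simple path and cycles.

The paths have at most $mq$ edges in all, and each of these edges satisfies $h_e-c(e)\kappa_{e^+}\ge g_e\ge-G$. The edges of a cycle of count zero have non-negative costs.

Let $C$ be one of the counted cycles, of which there are at most $K$. For each counted edge $e_k$ of $C$, the taxed cost actually paid for $C$ is at least
$$h(C,\tau_k)-m\omega(T/q)\ge c(C)\kappa_{e_k^+}(\tau_k)-m\omega(T/q).$$
Average this bound over the $c(C)$ counted edges of $C$. Adding all contributions, we get
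$$\sum_kh_{e_k}(\tau_k)\ge\sum_kc(e_k)\kappa_{e_k^+}(\tau_k)-mK\omega(T/q)-mqG .$$
It remains to take expectations and optimise in $q$. ∎

**Theorem 3.1.** *Under [A1] and [A2],*
$$\lim_{K\to\infty}(V_{K+p}-V_K)=pU_0 .$$
*In particular, $V_K/K\to U_0$.*

*Proof.* We must show that $a_{K+p}-a_K\to0$.

Take $\alpha$ of count $K$ with $\tilde J(\alpha)\ge a_K-1/K$. By (3.4), its expected taxed cost is at most a constant $C_0$ independent of $K$. By (3.5), there is $j\le K$ such that the value of $\kappa$ at the end of the $j$-th counted move has expectation at most $\epsilon_K+C_0/K$. Padding after this move gives $a_{K+p}\ge a_K-o(1)$.

Conversely, let $\alpha$ have count $K+p$, and put $q=\lfloor K/\Lambda\rfloor$. Group its first $q\Lambda$ counted moves into $q$ consecutive blocks of $\Lambda$. One of these blocks has a duration $\Delta$ with $E\Delta\le T/q$.

Consider the walk from the first to the last counted move of that block. Erase the cycles inside each stretch of uncounted moves. The erased edges have non-negative costs, and the remaining walk has count $\Lambda$ and at most $m\Lambda$ edges. Now rest during the block and execute this walk at the end of it. The payoff decreases by at most $(m\Lambda+2)\,\omega(\Delta)$.

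Apply Lemma 3.1 to the walk repeatedly until its count drops by $p$. This is possible, since it has at least $\Lambda$ edges as long as its count is $\Lambda$. We obtain a strategy of count $K$, so that
$$a_K\ge\tilde J(\alpha)-(m\Lambda+2)\,E\omega(\Delta).$$
For every $\delta>0$ we have $E\omega(\Delta)\le E\omega(\delta)+\|\omega(T)\|_2\sqrt{T/(q\delta)}$. The error therefore tends to $0$ uniformly in $\alpha$, and $a_K\ge a_{K+p}-o(1)$. ∎

**Remark 3.1.** In the Markovian framework of [8], cases (a)–(c) give $\lambda_t=\lambda(t,X_t)$ with $\lambda$ continuous and of polynomial growth. By [10], $U_t=v(t,X_t)$, where $v$ is a continuous viscosity solution of
$$\min\{v-\lambda,\,-\partial_tv-\mathcal Av\}=0,\qquad v(T,\cdot)=\lambda(T,\cdot),$$
and $\mathcal A$ is the generator of $X$. The price of a subsidy is thus given by a single obstacle problem, in which the running profits do not appear. If no loop is ever profitable, the price is zero.

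## 4 Existence of a periodic limit

In this section [A3] holds as well. Padding in a critical mode is free, so a strategy which visits such a mode can absorb any larger budget in the same residue class. The difficulty is that a nearly optimal strategy need only come close to criticality, and it may do so just after the last critical time.

We first show that one may keep a bounded reserve of units after a nearly critical visit. We then show that the visit can be made exact.

### 4.1 Postponing moves

Put
$$R_t=\int_0^t\max_i|\psi_i(s)|\,ds+\sum_e\operatorname{Var}_{[0,t]}D_e .$$
Given a strategy and a stopping index $\mu$, we define the *pending walks* $w_k$ for $k\ge\mu$. The walk $w_\mu$ is empty. We set $w_k=w_{k-1}e_k$ if this walk has fewer than $\Lambda$ edges, and $w_k=(w_{k-1}e_k)^\flat$ otherwise. Thus $w_k$ is $\mathcal F_{\tau_k}$-measurable on $\{\mu\le k\}$, has fewer than $\Lambda$ edges, and has the same endpoints as $e_{\mu+1}\cdots e_k$.

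**Lemma 4.1.** *For stopping indices $\mu\le\nu$,*
$$E\Big[h(w_\nu,\tau_\nu)-\sum_{\mu<k\le\nu}h_{e_k}(\tau_k)\,\Big|\,\mathcal F_{\tau_\mu}\Big]\le\Lambda\,E[R_{\tau_\nu}-R_{\tau_\mu}\,|\,\mathcal F_{\tau_\mu}].\tag{4.1}$$
*Consequently, any consecutive moves made from a stopping time $\theta$ onwards satisfy*
$$E\Big[-\sum_kh_{e_k}(\tau_k)\,\Big|\,\mathcal F_\theta\Big]\le\Lambda\,E[G+R_T\,|\,\mathcal F_\theta].\tag{4.2}$$

*Proof.* Lemma 3.1 gives $h(w_k,\tau_k)\le h(w_{k-1},\tau_k)+h_{e_k}(\tau_k)$. Hence the variable on the left of (4.1) is at most
$$\sum_{\mu<k\le\nu}\big(h(w_{k-1},\tau_k)-h(w_{k-1},\tau_{k-1})\big).$$
The event $\{\mu<k\le\nu\}$ and the walk $w_{k-1}$ are known at time $\tau_{k-1}$. The martingale parts of the $h_e$ therefore contribute zero in conditional expectation. The finite variation parts contribute at most $\Lambda(R_{\tau_k}-R_{\tau_{k-1}})$ to the $k$-th term. This proves (4.1).

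For (4.2), start the pending walk at $\theta$ and use $h(w_\nu,\tau_\nu)\ge-\Lambda G$. ∎

By (3.4) and (4.2), the sequence $(a_K)$ is bounded. Fix a residue $r$ modulo $p$ and put
$$\bar a=\limsup_{n\to\infty}a_{r+np}.$$

### 4.2 Marked strategies

Let $k_0\ge p$. We denote by $\mathcal D(k_0)$ the set of pairs $(\alpha,\mu)$, where $\alpha$ is a strategy and $\mu$ is a stopping index, such that:

- $c(\alpha)\equiv r\pmod p$, although $c(\alpha)$ may be random;
- the total count of the moves after $\mu$ is $\mathcal F_{\tau_\mu}$-measurable and at most $k_0$.

We call $\mu$ the *mark*. We write $\theta=\tau_\mu$, and $\xi$ for the mode after move $\mu$.

**Lemma 4.2.** *For every $\varepsilon>0$ there is $k_0$ such that, for every $\eta>0$, some $(\alpha,\mu)\in\mathcal D(k_0)$ satisfies*
$$\tilde J(\alpha)\ge\bar a-\varepsilon,\qquad E\kappa_\xi(\theta)\le\eta .$$

*Proof.* **Step 1: choice of $k_0$.** Take strategies $\alpha^K$ of count $K$, along a sequence $K\to\infty$ with $K\equiv r$, such that $\tilde J(\alpha^K)\to\bar a$. For $\ell<K$, let $\sigma^K_\ell$ be the time of the counted move after which $\ell$ units remain, and let $\xi^K_\ell$ be the mode after that move.

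Along a diagonal subsequence, $ER_{\sigma_\ell^K}$ converges to a limit $\bar R_\ell$ for every $\ell$. These limits decrease to some $\bar R_\infty\ge0$. Put $\delta=\varepsilon/(\Lambda+3)$. Fix $\ell$ with $\bar R_\ell-\bar R_\infty<\delta$, and set $k_0=\ell+\Lambda+p$.

**Step 2: choice of the mark.** Let $N\ge2k_0$ and $K>N$. Cut $\alpha^K$ after the counted move which leaves $N$ units. Apply (4.2) to the first part. Since $\tilde J(\alpha^K)$ is bounded below, the expected taxed cost of the second part is at most a constant $C_1$, independent of $K$ and $N$. Lemma 3.2 then gives
$$\sum_{j<N}E\kappa_{\xi_j^K}(\sigma_j^K)\le C_1+N\epsilon_N .$$
Fix $N$ with $2(C_1/N+\epsilon_N)\le\eta$. Then fix $K>N$ so large that
$$\tilde J(\alpha^K)\ge\bar a-\delta,\qquad E[R_{\sigma^K_\ell}-R_{\sigma^K_N}]\le\delta .$$
Some $j\in[k_0,N)$ satisfies $E\kappa_{\xi^K_j}(\sigma^K_j)\le\eta$. Let $\mu$ be the index of the counted move which leaves $j$ units.

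**Step 3: reduction of the reserve.** Choose $k\in[\ell+\Lambda,k_0)$ with $k\equiv j\pmod p$. Form the pending walks of $\alpha^K$ from $\mu$, and let
$$d_n=c(e_{\mu+1}\cdots e_n)-c(w_n)$$
be the count erased so far. The sequence $(d_n)$ starts from $0$ and has increments $0$ or $p$. At the counted move which leaves $\ell$ units, it is at least $j-\ell-\Lambda\ge j-k$. So there is a first index $\nu$ with $d_\nu=j-k$, and $\tau_\nu\le\sigma_\ell^K$.

Let $\alpha$ follow $\alpha^K$ up to move $\mu$, rest until $\tau_\nu$, execute $w_\nu$, and then follow $\alpha^K$ again. Its count after the mark is exactly $k$, and its total count is $K-j+k\equiv r$. Thus $(\alpha,\mu)\in\mathcal D(k_0)$. The running profit changes by at most $2(R_{\tau_\nu}-R_{\tau_\mu})$, so (4.1) gives
$$\tilde J(\alpha)\ge\tilde J(\alpha^K)-(\Lambda+2)\delta\ge\bar a-\varepsilon .\qquad ∎$$

We now penalise a mark which is not critical. Put
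$$L_t=E[\,2\Psi+\Lambda(G+R_T)+mH\,|\,\mathcal F_t],\qquad b_i^n=\min(n\kappa_i,L),\qquad b_i=L\mathbf 1_{\{\kappa_i>0\}} .$$
The processes $b_i^n$ are continuous and increase to $b_i$. Define
$$\Phi(b)=\sup_{(\alpha,\mu)\in\mathcal D(k_0)}\big(\tilde J(\alpha)-Eb_\xi(\theta)\big),$$
and define $\Phi(b^n)$ in the same way. The number of moves is not bounded on $\mathcal D(k_0)$, so we pass to the limit by duality instead of compactness.

**Lemma 4.3.** $\lim_{n\to\infty}\Phi(b^n)=\Phi(b)$.

*Proof.* Clearly $\Phi(b^n)\ge\Phi(b)$, so we only need an upper bound.

**Step 1: an auxiliary graph.** Consider a finite graph with two layers. The first has states $(i,s)$, where $s\in\mathbb Z/p\mathbb Z$ is the count so far. The second has states $[i,k]$, where $0\le k\le k_0$ is the count still to be spent.

An edge $e$ from $i$ to $j$ induces the edges $(i,s)\to(j,s+c(e))$ and, if $k\ge c(e)$, the edges $[i,k]\to[j,k-c(e)]$. All of these have cost $h_e$. Whenever $s+k\equiv r$, we add a *bridge* $e:(i,s)\to[i,k]$ of cost $h_e=b_i$. The running profit $\psi_x$ of a state $x$ is that of its mode.

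Let $x_0$ be the state of the first layer given by the initial mode and $s=0$. Call the states $[i,0]$ *final*. Up to idle moves, $\mathcal D(k_0)$ is the set of strategies on this graph which lead from $x_0$ to a final state. Each of them crosses exactly one bridge.

**Step 2: the value processes.** For each state $x$, fix a walk to a final state, empty if $x$ is final. Let $\zeta_x$ be its cost at time $T$, and put
$$Q^{x,0}_t=E\Big[\int_t^T\psi_x\,ds-\zeta_x\,\Big|\,\mathcal F_t\Big].$$
Recursively, let $Q^{x,j+1}+\int_0^\cdot\psi_x\,ds$ be the Snell envelope of
$$\int_0^\cdot\psi_x\,ds+\max_{e:x\to y}(Q^{y,j}-h_e).$$
Because of the idle edges, $Q^{x,j}$ increases with $j$. By induction, $Q^{x,j}_\theta$ is the essential supremum of the conditional payoffs of $j$ moves from $(\theta,x)$, followed at time $T$ by the fixed walk. Since $b\ge0$, inequality (4.2) gives $Q^{x,j}\le L$.

Hence $Q^x=\lim_jQ^{x,j}$ is optional and dominated. By monotone convergence, $Q^x+\int_0^\cdot\psi_x\,ds$ is a strong supermartingale. We write it as $N^x-A^x$, using (S2). Moreover,
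$$Q_0^{x_0}\le\Phi(b),\qquad Q_T^x\ge0\ \text{ for final }x,\qquad s_e:=h_e+Q^x-Q^y\ge0\ \text{ for }e:x\to y .$$
We call $s_e$ the *slack* of $e$.

**Step 3: the regret.** For each $n$, choose a strategy which is $1/n$-optimal for $\Phi(b^n)$. Let $x_0,x_1,\dots$ be its successive states, the last of which is occupied until $T$. Define its regret by
$$\mathcal R_n=\sum_{k\ge0}\big(A^{x_k}_{\tau_{k+1}}-A^{x_k}_{\tau_k}\big)+\sum_{k\ge1}s_{e_k}(\tau_k),$$
where the slack of the bridge is computed with $b^n$ in place of $b$. Summing the decompositions of the $Q^{x_k}$ over the successive sojourns and taking expectations, we obtain
$$\Phi(b^n)-1/n\le Q^{x_0}_0-E\mathcal R_n .$$
Every term of $\mathcal R_n$ is non-negative, except the slack of the bridge, which is at least $-\sup_tL_t$. By Fatou's lemma, it is enough to prove that $\liminf_n\mathcal R_n\ge0$ almost surely.

**Step 4: the pathwise limit.** Fix a sample path and a subsequence realising the lower limit. We may assume that the bridge $x\to y$ does not depend on $n$, and that its time $\theta_n$ converges to some $t$. We may also assume that $\theta_n=t$ for all $n$, or $\theta_n>t$ for all $n$, or $\theta_n<t$ for all $n$. Since the $b^n_i$ are continuous and increase with $n$,
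$$\liminf_nb_i^n(\theta_n)\ge b_i(t).$$
This settles the case $\theta_n=t$.

Suppose that $\theta_n>t$. For each state $z$ put
$$\Delta_z=A^z_{t+}-A^z_t=Q^z_t-Q^z_{t+}\ge0.$$
Consider a fixed edge $e:z\to z'$, possibly the bridge, used at a time in $(t,\theta_n]$. The lower limit of its slack is at least
$$h_e(t)+Q^z_{t+}-Q^{z'}_{t+}=s_e(t)+\Delta_{z'}-\Delta_z\ge\Delta_{z'}-\Delta_z .$$
Let $z_0$ be the state occupied immediately after $t$. Its sojourn contributes at least $\Delta_{z_0}$ to $\mathcal R_n$. The moves which follow, up to the bridge, contain a simple path from $z_0$ to $y$, and this path includes the bridge. Along a further subsequence the path is fixed. Dropping all the other terms and telescoping, we get $\liminf_n\mathcal R_n\ge\Delta_y\ge0$.

Suppose that $\theta_n<t$. This time put
$$\Delta_z=A^z_t-A^z_{t-}=Q^z_{t-}-Q^z_t\ge0.$$
An edge $z\to z'$ used at a time in $[\theta_n,t)$ has a slack with lower limit at least $\Delta_z-\Delta_{z'}$. The state $z_1$ occupied immediately before $t$ contributes at least $\Delta_{z_1}$. The moves from the bridge until then contain a simple path from $x$ to $z_1$ which includes the bridge. As before, $\liminf_n\mathcal R_n\ge\Delta_x\ge0$. ∎

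### 4.3 The cyclicity theorem

Call a strategy *critical* if, almost surely, one of its moves (possibly idle) ends in a mode which is critical at the time of that move. Define
$$W_r=\sup\{J(\alpha)-KU_0:\ K\equiv r\ (\mathrm{mod}\ p),\ c(\alpha)=K,\ \alpha\text{ critical}\}.$$

**Theorem 4.1.** *Under [A1]–[A3], each $W_r$ is finite and*
$$V_K=KU_0+W_{K\bmod p}+o(1)\qquad\text{as }K\to\infty .$$

*Proof.* A critical strategy can be padded for free at its first critical move. Hence $\liminf_na_{r+np}\ge W_r$. Since $(a_K)$ is bounded, it remains to prove that $\bar a\le W_r$.

Fix $\varepsilon>0$ and take $k_0$ from Lemma 4.2. Since $b^n\le n\kappa$ and $\eta$ is arbitrary, we have $\Phi(b^n)\ge\bar a-\varepsilon$ for every $n$. By Lemma 4.3, $\Phi(b)\ge\bar a-\varepsilon$. We conclude by showing that $\Phi(b)\le W_r$.

Let $(\alpha,\mu)\in\mathcal D(k_0)$ and $F=\{\kappa_\xi(\theta)>0\}$. Outside $F$ we have $\theta\le\bar\tau$, by (3.2). Hence $F$ belongs to both $\mathcal F_\theta$ and $\mathcal F_{\bar\tau}$. Choose $K\equiv r$ larger than the number of moves of $\alpha$, and modify $\alpha$ as follows.

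- Outside $F$, pad $(K-c(\alpha))/p$ times at the mark. This number is known at time $\theta$, and the padding is free.
- On $F$, cancel the moves made strictly after $\bar\tau$. At time $\bar\tau$, burn the units needed to bring the count to $K$.

The result is a critical strategy $\alpha'$ of count $K$. On $F$, the running profit decreases by at most $2\Psi$, and burning costs at most $mH$. By (4.2), the expected gain from the cancelled moves was at most $\Lambda E[(G+R_T)\mathbf 1_F]$. Therefore
$$W_r\ge\tilde J(\alpha')\ge\tilde J(\alpha)-E[L_T\mathbf 1_F]=\tilde J(\alpha)-E[L_\theta\mathbf 1_F]=\tilde J(\alpha)-Eb_\xi(\theta).\qquad ∎$$

**Corollary 4.1.** *Assume [A1]–[A3], in case (a) or (b). Suppose that $g_{ij}\ge0$ outside a fixed set of pairs, and that every cycle contains at most $q\ge1$ of these pairs. Then $r\mapsto W_r$ has period $\mathrm{lcm}(1,\dots,q)$. In particular, if only the switches into one given mode can be subsidised, then $V_K-KU_0$ converges.*

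*Proof.* We claim that a critical mode always lies on a counted cycle of zero taxed cost and count at most $q$. If $M_t=0$, a discard is such a cycle. If $M_t>0$, a cycle of zero taxed cost uses no counted edge outside the given set. Otherwise, replacing that edge by the uncounted one would make the taxed cost of the cycle negative.

A critical strategy can thus be extended for free by $p'=\mathrm{lcm}(1,\dots,q)$ units. So $W_{r+p'}\ge W_r$ for all $r$, and equality follows because $W$ is periodic. ∎

## 5 Sharpness of the results

### 5.1 The period and the speed of convergence

**Proposition 5.1.** *For every $m\ge2$ there are data satisfying [A1]–[A3], belonging to both cases (a) and (c), for which the least period of $(W_r)$ is $p$.*

*Proof.* Take $\psi=0$, modes $1,\dots,m$ and initial mode $1$. Let $\ell$ be $\mathcal F_{T/2}$-measurable and uniform on $\{2,\dots,m\}$. Put $\beta_{i,i+1}=1$ for $i<\ell$, $\beta_{\ell1}=2$, and $\beta_{ij}=0$ otherwise. For $i\ne j$ set
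$$g_{ij}(t)=-\chi_0(t)-\chi_1(t)\beta_{ij}.$$
Here $\chi_0$ and $\chi_1$ are smooth, take values in $[0,1]$, equal $1$ at $3T/4$ and vanish at $T$. Moreover, $\chi_0>0$ on $[0,T)$ and $\chi_1=0$ on $[0,T/2]$.

Every edge pays most at time $3T/4$. Consider a walk of $K$ counted edges from mode $1$, of which $j$ lie outside the cycle $1\to\dots\to\ell\to1$. Each use of the edge $\ell\to1$ ends a segment which is either that whole cycle or contains an outside edge. So this edge is used at most $\lfloor K/\ell\rfloor+j$ times, and the profit is at most
$$2K-j+\lfloor K/\ell\rfloor+j=2K+\lfloor K/\ell\rfloor.$$
Following the cycle attains this bound. Thus $U_0=2+E[1/\ell]$ and
$$V_K-KU_0=-E\big[K/\ell-\lfloor K/\ell\rfloor\big],$$
which vanishes exactly when $p$ divides $K$. ∎

**Remark 5.1.** For constant max-plus matrices the periodic regime is reached after finitely many steps [3]. In Theorem 4.1 there is no rate at all. In case (a), take $T=1$, modes $0,1,2$, initial mode $0$, $\psi_0=1$ and $\psi_1=\psi_2=0$. Let $g_{01}=0$ and $g_{12}=g_{21}=\rho(t)-1$, where $\rho$ is smooth and increases strictly from $0$ to $1$. Let the other switches cost $4$. Then
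$$V_K-K=\max_t\,(t-K\rho(t)).$$
By making $\rho$ flat enough at $0$, this tends to $0$ as slowly as we wish.

### 5.2 Costs which are not semimartingales

The next example shows that [A3] cannot be replaced by the boundedness of $V_K-KU_0$.

**Proposition 5.2.** *There is a problem of type (a) with five modes and bounded costs, Hölder continuous in time of every order less than one, such that $0\le a_K\le3/2$ and, along every arithmetic progression,*
$$\liminf a_K=0,\qquad\limsup a_K\ge1/2 .$$

*Proof.* **Construction.** Take $T=1$, $\psi=0$, modes $0,\dots,4$ and initial mode $0$. Put $t_n=8^{-n}$ and $K_n=4^{n^2}$. Let $\rho$ equal $1/K_n$ on $[t_n,4t_n]$ for $n\ge1$, with $\rho(0)=0$, $\rho(1)=1$ and linear interpolation in between.

For $n\ge1$, let $z_n$ be the continuous piecewise linear function, supported in $[2t_n,4t_n]$, which takes alternately the values $-3/(2K_n)$ and $3/(2K_n)$ at $K_n$ equally spaced interior points. Its total variation is $3$. With $B$ one-dimensional, let
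$$I_n=\mathbf 1_{\{B_{2t_n}>B_{t_n}\}},\qquad z=\sum_nI_nz_n,\qquad z'=\sum_n(1-I_n)z_n.$$
Set
$$g_{12}=\rho-1+z,\quad g_{21}=\rho-1-z,\quad g_{34}=\rho-1+z',\quad g_{43}=\rho-1-z',\quad g_{01}=g_{03}=0 .$$
All other switches cost $4$ and are called *expensive*.

The function $\rho$ is Lipschitz. For $\gamma<1$, the $\gamma$-Hölder seminorm of $z_n$ is $O(8^{n\gamma}K_n^{\gamma-1})$, which is summable. So the costs have the stated regularity.

We call $\{1,2\}$ and $\{3,4\}$ the *pumps*. The pump which carries $z_n$ is *active* in the $n$-th window. Only the pumps are profitable cycles, so $\lambda=1-\rho$ and $M\equiv1$. Apart from the terms $\pm z$ and $\pm z'$, a unit spent at time $t$ has taxed cost at least $\rho(t)$, and an expensive move costs $4$ in addition.

**A bound on the continuation payoff.** We claim that, with exactly $k$ units to be spent from time $t_n$ on, the conditional taxed payoff is at most
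$$-\frac{k}{4K_n}\ \text{ from a pump},\qquad\frac32-\frac{k}{4K_n}\ \text{ from mode }0.\tag{5.1}$$
This is clear for $n=0$. Assume it for $n-1$, and put $x=k/K_n$. Let $j$ be the number of expensive moves in $[t_n,t_{n-1})$, and let $Z$ be the gain from $z_n$. Since $K_n\ge4K_{n-1}$, the payoff is at most the conditional expectation of
$$-x+Z-4j+\tfrac32\mathbf 1_{\{\text{the plant reaches time }t_{n-1}\text{ in mode }0\}}.\tag{5.2}$$

Clearly $Z\le3x/2$. We also have $Z\le3/2+j$. Indeed, let $y$ be the indicator of the second mode of the active pump. Summation by parts gives
$$-\sum z_n\,\Delta y=\int y\,dz_n\le3/2,$$
and every change of $y$ which is not a move inside the pump is expensive.

If $j\ge1$, then (5.2) is at most $-x$. If $j=0$ and the plant starts in a pump, it stays there, and $Z=0$ unless this pump is active. The pump is active with conditional probability $1/2$, so the payoff from a pump is at most $-x+3x/4$. If $j=0$ and the plant starts in mode $0$, it either stays there, so that $Z=0$, or leaves for good. In both cases (5.2) is at most $3/2-x$. This proves (5.1).

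**Conclusion.** Before $t_n$, each unit gains at most $1/(2K_{n+1})$. Letting $n\to\infty$ in (5.1) therefore gives $a_K\le3/2$. Spending the whole budget in a pump at time $0$ gives $a_K\ge0$.

Let $K\ge6K_n$. If the plant reaches $t_n$ in a pump, its continuation payoff is non-positive. If it has returned to mode $0$, it has paid $4>3/2$. If it has never left mode $0$, it has only discarded units, and its total payoff is at most $3/2-K/(4K_n)\le0$. Hence
$$a_K\le\frac{K}{2K_{n+1}}\qquad\text{for }K\ge6K_n .$$

On the other hand, with budget $K_n+j$ the manager can wait in mode $0$ until $2t_n$ and enter the active pump. She then switches at the $K_n$ extrema of $z_n$, and spends the remaining $j$ units in the pump at time $4t_n$. This gives
$$a_{K_n+j}\ge\frac12-\frac{j}{K_n}.$$
Every arithmetic progression contains, for large $n$, terms $6K_n+j$ and $K_n+j'$ with $j,j'\ge0$ bounded. The result follows. ∎

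### 5.3 Changing signs without waiver

Suppose finally that the $g_{ij}$ are continuous and dominated, may change sign, and that every switch at a negative cost is counted. Assume [A1], and let $G=\max_{i,j}\sup_t|g_{ij}(t)|$.

The uncounted edge from $i$ to $j$ now costs $g_{ij}$ where $g_{ij}\ge0$, and $+\infty$ elsewhere. This cost is only lower semicontinuous, so [A2] fails. Formula (3.1) still defines an optional process with $0\le\lambda\le G$.

**Proposition 5.3.** *In this setting, $V_K/K\to U_0=\sup_\tau E\lambda_\tau$.*

*Proof.* Spending the budget on a best cycle at a stopping time $\tau$ gives
$$V_K\ge KE\lambda_\tau-E[\Psi+(m+1)G].$$

For the converse, (S1) and (S2) provide a continuous martingale $M\ge\lambda$ with $M_0=U_0$, and (3.3) remains valid. Let $\omega'(\delta)$ be the supremum of the negative part of $\sum_{e\in C}h_e(t_e)$, over counted cycles $C$ and times $t_e$ within $\delta$ of each other. Then $\omega'\le mG$. By compactness and the lower semicontinuity of the $h_e$, we have $\omega'(\delta)\to0$ as $\delta\to0$.

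The decomposition used in Lemma 3.2 gives, for every $q$,
$$a_K\le E\Psi+K\,E\omega'(T/q)+mq\,EG.$$
Hence $\limsup_K a_K/K\le0$. ∎

The second term, however, can be driven by a set which the price process never visits. Let $X$ be a planar Brownian motion started at $x\ne0$. Take $T=1$, $\psi=0$, modes $1,2,3$ and initial mode $1$. Put
$$\gamma_\pm(y)=\tfrac18\tanh(\pm y_2-y_1^2),$$
and let the costs be the following bounded analytic functions of $X_t$:
$$g_{12}=-1-\gamma_+-\gamma_-,\quad g_{21}=\tfrac12+\gamma_++\gamma_-,\quad g_{23}=\gamma_+,\quad g_{31}=\gamma_-,\quad g_{13}=g_{32}=4 .$$

**Proposition 5.4.** *For these data, without waiver,*
$$V_K=\frac K2+(1+o(1))\,\frac{K}{4\log K}\int_0^1e^{-|x|^2/2s}\,\frac{ds}{s}.$$

*Proof.* The switch $2\to3$ is uncounted on $F_+=\{y_2\ge y_1^2\}$, and the switch $3\to1$ is uncounted on $F_-=\{y_2\le-y_1^2\}$. These two sets meet only at the origin.

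The loop $1\to2\to1$ earns $1/2$ for one unit. Away from the origin, the loop $1\to2\to3\to1$ earns $1$ for at least two units. No other loop is profitable. Since $X$ never hits the origin, $\lambda\equiv M\equiv1/2$.

Put $\phi=(0,-\gamma_+-\gamma_-,-\gamma_-)$, and subtract $\phi_j-\phi_i$ from the taxed cost of each move from $i$ to $j$. By Itô's formula, this changes $\tilde J$ by $O(1)$, uniformly over strategies. The new costs are as follows.

- The move $1\to2$ costs $-1/2$.
- The moves $2\to3$ and $3\to1$ cost $0$ when uncounted and $1/2$ when counted.
- The move $2\to1$ costs $1/2$ when uncounted and $1$ when counted.
- A discard costs $1/2$, and the two other switches cost between $3$ and $5$.

Let $T_\delta$ be the hitting time of the disc of radius $\delta$ about the origin. By a result of Spitzer [19], for each $t>0$,
$$P(T_\delta\le t)\sim\frac{1}{2\log(1/\delta)}\int_0^te^{-|x|^2/2s}\,\frac{ds}{s}\qquad(\delta\to0).\tag{5.3}$$

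**Upper bound.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. The function $\zeta(y)=\chi(y_2/y_1^2)$ extends smoothly to the punctured plane. It equals $0$ on $F_+$ and $1$ on $F_-$, and
$$|\Delta\zeta(y)|\le C\,(y_1^{-4}+y_1^{-2})\,\mathbf 1_{\{|y_2|\le y_1^2\}}.$$
The expected occupation density of $X$ on $[0,1]$ is bounded near the origin, and $\Delta\zeta$ is bounded away from the origin. Integrating over the cusp gives
$$E\int_0^{T_\delta\wedge1}|\Delta\zeta(X_t)|\,dt=O(1/\delta).$$

Put $\varphi=(0,-\tfrac12,\tfrac12(\zeta-1))$. The new cost of every move from $i$ to $j$ is at least $\varphi_j-\varphi_i$. By Itô's formula, the moves made up to $T_\delta\wedge1$ therefore gain at most $O(1/\delta)$ in expectation. The later moves gain at most $K/2$. Thus
$$a_K\le O(1/\delta)+\tfrac K2\,P(T_\delta\le1).$$
Taking $\delta=(\log K)^2/K$ and using (5.3) gives the upper bound.

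**Lower bound.** Put $\varepsilon=1/(K\log K)$ and $\delta=\varepsilon/\log K$. Wait until $T_\delta$. Then run the loop $1\to2\to3\to1$ up to $K$ times, waiting each time for $F_+$ and $F_-$ so that the last two moves are uncounted. Each turn uses one unit and gains $1/2$. If the turns are not finished at time $1$, return to mode $1$ at bounded cost and spend the remaining units on the loop $1\to2\to1$, whose new cost is zero. Hence
$$a_K\ge\tfrac K2\,P(K\text{ turns are completed})-O(1).$$

The $K$ turns are completed if, before time $1$, the coordinate $X^2$ makes $2K$ alternate visits to $\varepsilon^2$ and $-\varepsilon^2$ while $|X^1|\le\varepsilon$. Starting from $T_\delta$, the time needed for these visits is stochastically dominated by the time a linear Brownian motion takes to reach the level
$$\delta+4K\varepsilon^2=5\varepsilon/\log K.$$
This time is $o(\varepsilon^2)$ in probability. During it, $|X^1|$ stays below $\varepsilon$ with probability tending to $1$, uniformly in the position at $T_\delta$.

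So, for every $t<1$, the $K$ turns are completed with probability at least $(1-o(1))P(T_\delta\le t)$. We apply (5.3), note that $\log(1/\delta)\sim\log K$, and let $t\uparrow1$. ∎

## References

[1] M. Akian and S. Gaubert, Spectral theorem for convex monotone homogeneous maps, and ergodic control, *Nonlinear Anal.* 52 (2003), 637–679.

[2] M. Akian, S. Gaubert and C. Walsh, Discrete max-plus spectral theory, arXiv:math/0405225.

[3] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat, *Synchronization and Linearity*, Wiley, 1992.

[4] R. Carmona and M. Ludkovski, Pricing asset scheduling flexibility using optimal switching, *Appl. Math. Finance* 15 (2008), 405–447.

[5] G. Cohen, D. Dubois, J.-P. Quadrat and M. Viot, A linear-system-theoretic view of discrete-event processes and its use for performance evaluation in manufacturing, *IEEE Trans. Automat. Control* 30 (1985), 210–220.

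[6] C. Dellacherie and P.-A. Meyer, *Probabilités et Potentiel, V–VIII*, Hermann, 1980.

[7] B. Djehiche, S. Hamadène and A. Popier, A finite horizon optimal multiple switching problem, *SIAM J. Control Optim.* 48 (2009), 2751–2770.

[8] B. El Asri and I. Fakhouri, Viscosity solutions for a system of PDEs and optimal switching, arXiv:1204.1683.

[9] N. El Karoui, Les aspects probabilistes du contrôle stochastique, *Lecture Notes in Math.* 876, Springer, 1981.

[10] N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M.-C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, *Ann. Probab.* 25 (1997), 702–737.

[11] M. Grigorova, P. Imkeller, E. Offen, Y. Ouknine and M.-C. Quenez, Reflected BSDEs when the obstacle is not right-continuous and optimal stopping, arXiv:1504.06094.

[12] S. Hamadène and M.-A. Morlais, Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem, *Appl. Math. Optim.* 67 (2013), 163–196.

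[13] M. Hartmann and C. Arguelles, Transience bounds for long walks, *Math. Oper. Res.* 24 (1999), 414–439.

[14] N. L. P. Lundström, K. Nyström and M. Olofsson, Systems of variational inequalities in the context of optimal switching problems and operators of Kolmogorov type, *Ann. Mat. Pura Appl.* 193 (2014), 1213–1247.

[15] R. Martyr, Finite-horizon optimal multiple switching with signed switching costs, *Math. Oper. Res.* 41 (2016), 1432–1447.

[16] L. C. G. Rogers, Monte Carlo valuation of American options, *Math. Finance* 12 (2002), 271–286.

[17] P. J. Schweitzer and A. Federgruen, The asymptotic behavior of undiscounted value iteration in Markov decision problems, *Math. Oper. Res.* 2 (1977), 360–381.

[18] S. Sergeev and H. Schneider, CSR expansions of matrix powers in max algebra, arXiv:0912.2534.

[19] F. Spitzer, Some theorems concerning 2-dimensional Brownian motion, *Trans. Amer. Math. Soc.* 87 (1958), 187–197.
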